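# Exact almost sure limits for the uniform error of mean, covariance and eigenfunction estimators in functional/longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the almost sure size of the maximal error of local-linear estimators for curves observed with noise at random times. Li and Hsing (2010) bounded the order of this error for any number of observations per curve. We replace the term $(\log n/n)^{1/2}$ in their bounds by $(\log\log n/n)^{1/2}$, prove that the resulting orders are exact, and identify the constants. One formula covers sparse, dense and intermediate sampling, and joins a law of the logarithm to a law of the iterated logarithm. For the mean and covariance, the underlying expansions hold uniformly in the bandwidth. The constant for the covariance is not determined by the pointwise variance: it is the ground state of a random energy model, and the edges of the domain can dominate it. An exact limit is also obtained for the principal components.

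*Key words:* almost sure convergence, functional data analysis, law of the iterated logarithm, local polynomial, principal components.

## 1. Introduction

Most analyses of longitudinal or functional data begin with estimates of the mean and covariance functions. When curves are recorded with noise at random times, a standard method pools the observations and applies a local-linear smoother; see Yao, Müller and Wang (2005) and Hall, Müller and Wang (2006). The estimated covariance is then the input to functional principal component analysis (FPCA).

Li and Hsing (2010) proved that, for $n$ curves and bandwidth $h$, the maximal error of these smoothers is almost surely

$$O\{h^2+(\log n/n)^{1/2}+\tau_n(\log n)^{1/2}\}.\tag{1.1}$$

With $m$ observations per curve, $\tau_n^2=(nmh)^{-1}$ for the mean and $\tau_n^2=(nmh)^{-1}+(nm^2h^2)^{-1}$ for the covariance. Zhang and Wang (2016) extended (1.1) to general weights, and Guo et al. (2025) gave nonasymptotic versions. Zhou, Wei and Yao (2025) obtained such bounds in expectation under weaker moment conditions, and Im and Jeon (2026) treated data indexed by a manifold. These upper bounds retain the term $(\log n/n)^{1/2}$.

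Finer results are known for weaker modes of convergence. For fixed synchronous designs, Berger, Hermann and Holzmann (2023), Berger and Holzmann (2024) and Holzmann and Wilk (2026) found minimax rates in the supremum norm. For random designs, the distribution of the normalized maximal deviation was approximated by Lou and Wu (2022) and Cai and Hu (2024) for the mean, and by Cai, Li and Hu (2026) for spline estimators of the covariance and eigenfunctions. In particular, the order $n^{-1/2}$ is attainable in probability when sampling is dense enough.

For regression with independent observations, the almost sure theory extends to exact constants; see Einmahl and Mason (2000), Mason (2004) and, uniformly in the bandwidth, Varron and Van Keilegom (2011). To our knowledge there is no counterpart for functional data across sampling regimes. Two kinds of fluctuation must be handled together. Variation between curves has a long range and obeys an iterated logarithm law, whereas the error from discrete sampling varies on the scale $h$. For the covariance, the latter error is also correlated along entire rows and columns of the square.

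This paper supplies the exact limits. We show that discrete sampling spreads the error over a band of explicit, nonrandom width around the error that complete curves would give, and that both borders of the band are reached.

Section 2 describes the model and the estimators. Section 3 states and discusses the results, and Section 4 contains the proofs.

## 2. Model and methodology

Let $X$ be a measurable process on $[0,1]$ with mean $\mu$ and covariance $R$. Write $X^c=X-\mu$, $(a\otimes b)(s,t)=a(s)b(t)$ and $C=R+\mu\otimes\mu$. The supremum norm is $\|\cdot\|$, and $\|X\|$ is assumed measurable. We observe

$$Y_{ij}=X_i(T_{ij})+U_{ij},\qquad 1\le i\le n,\quad 1\le j\le m_i.$$

Here $X_i,T_{ij},U_{ij}$, $i,j\ge1$, are mutually independent. The $X_i$ are copies of $X$, the $T_{ij}$ have density $f$, and the $U_{ij}$ are copies of a centered variable $U$ with variance $\sigma^2$. The counts $m_i=m_{in}\ge2$ are nonrandom, and $N_i=N_{in}=m_i(m_i-1)$.

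We study the estimators of Li and Hsing (2010). With $K_h=h^{-1}K(\cdot/h)$, let $\hat\mu(t)$ and $\hat C(s,t)$ be the intercepts obtained by minimizing

$$\sum_i\frac1{m_i}\sum_j\{Y_{ij}-\beta_0-\beta_1(T_{ij}-t)\}^2K_h(T_{ij}-t),$$

$$\sum_i\frac1{N_i}\sum_{j\ne k}\{Y_{ij}Y_{ik}-\beta_0-\beta_1(T_{ij}-s)-\beta_2(T_{ik}-t)\}^2K_h(T_{ij}-s)K_h(T_{ik}-t).$$

Put $\hat R=\hat C-\hat\mu\otimes\hat\mu$, with the same bandwidth in both terms.

We also need the limits of these estimators as every $m_i\to\infty$. For $x,u\in[0,1]^k$, $k=1,2$, let $F$ have density $\prod_l f(u_l)$, and set

$$z_x(u)=\binom{1}{(u-x)/h},\qquad \mathbf k_x(u)=z_x(u)\prod_lK_h(u_l-x_l),\qquad \mathbf M_x=\int\mathbf k_xz_x'\,dF.$$

The equivalent kernel $\phi_x$ is the first coordinate of $\mathbf M_x^{-1}\mathbf k_x$. With $\mathcal Sg(x)=\int\phi_xg\,dF$, the complete-curve estimators are

$$\tilde\mu=\mathcal S\Big(\frac1n\sum_iX_i\Big),\qquad \tilde C=\mathcal S\Big(\frac1n\sum_iX_i\otimes X_i\Big),\qquad \tilde R=\tilde C-\tilde\mu\otimes\tilde\mu.$$

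The smoothing biases are $b_\mu=\mathcal S\mu-\mu$ and $b_R=\mathcal SC-\mathcal S\mu\otimes\mathcal S\mu-R$. Finally, let

$$q(t)=\int\phi_t^2\,dF,\qquad \iota(t)=1\{h\le t\le1-h\}.$$

For $p\in[0,1]$, let $K_p$ be the function $K(y)(\beta_0+\beta_1y)$ on $[-p,1]$ with integral one and first moment zero, and put $\kappa_p=\int_{-p}^1K_p^2$. Under (C1) and (C2) below,

$$hq(t)=\kappa_p/f(t)+o(1),\qquad p=\min\{1,t/h,(1-t)/h\}.\tag{2.1}$$

We write $\kappa=\kappa_1=\int K^2$ and $\kappa^*=\max_p\kappa_p$.

## 3. Asymptotic theory

Let $\gamma_{n1}$ and $\gamma_{n2}$ be the harmonic means of the $m_i$ and of the $N_i$, and let $\underline m_n=\min_im_i$. Define

$$\ell_n=\Big(\frac{2\log\log n}n\Big)^{1/2},\qquad \tau_{n1}^2=\frac1{nh\gamma_{n1}},\qquad \tau_{n2}^2=\tau_{n1}^2+\frac1{nh^2\gamma_{n2}},$$

$$r_{nd}=h^2+\ell_n+\tau_{nd}(\log n)^{1/2},\qquad d=1,2.$$

Fix $\lambda>2$ and a sequence $\bar h_n\to0$. The set $\mathcal H_{nd}$ of *admissible* bandwidths consists of the $h\in[1/n,\bar h_n]$ for which

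$$\frac{(n\underline m_n)^{1/\lambda}}{n(\underline m_nh)^d}\le\frac{r_{nd}}{(\log n)^6}.\tag{3.1}$$

This prevents a single observation from dominating the error. We use the following conditions.

- **(C1)** $f$ is positive and continuous on $[0,1]$.
- **(C2)** $K$ is an even density of bounded variation that vanishes outside $[-1,1]$.
- **(C3)** $\mu$ has two continuous derivatives, and $R$ is Hölder continuous of some positive order.
- **(C4)** $R$ is twice continuously differentiable.
- **(C5)** $\mathbb E\|X\|^\lambda+\mathbb E|U|^\lambda<\infty$.
- **(C6)** $\mathbb E\|X\|^{2\lambda}+\mathbb E|U|^{2\lambda}<\infty$.
- **(C7)** For both $w_{in}=1/m_{in}$ and $w_{in}=1/N_{in}$, with $w_{in}=0$ when $i>n$,
$$\lim_{\delta\to0}\limsup_{n\to\infty}\max_{|n'-n|\le\delta n}\frac{\sum_i|w_{in}-w_{in'}|}{\sum_iw_{in}}=0.$$

Condition (C7) asks that the sampling plan change gradually with $n$. It holds if $m_{in}=m_n$ is regularly varying. It also holds if $m_{in}=m_i$ and $\gamma_{n1},\gamma_{n2}$ are regularly varying, as for almost every realization of i.i.d. counts.

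### 3.1. Exact rates in mean estimation

Put

$$L_\mu(t)=\iota(t)\Big[2\log(1/h)\,\frac{q(t)\{R(t,t)+\sigma^2\}}{n\gamma_{n1}}\Big]^{1/2},\qquad \Lambda_\mu=\sup_t\{|b_\mu(t)|+\ell_nR(t,t)^{1/2}+L_\mu(t)\}.$$

**Theorem 3.1.** *Under (C1)–(C3) and (C5), the following hold almost surely.*

(a) *Uniformly in $h\in\mathcal H_{n1}$, $\|\hat\mu-\mu\|=O(r_{n1})$.*

(b) *Under (C7), uniformly in $h\in\mathcal H_{n1}$,*
$$\|\hat\mu-\mu\|=\sup_t\{|\tilde\mu(t)-\mu(t)|+L_\mu(t)\}+o(r_{n1}).$$

(c) *Under (C7), for a given nonrandom sequence $h\in\mathcal H_{n1}$,*
$$\limsup_{n\to\infty}\frac{\|\hat\mu-\mu\|-\Lambda_\mu}{r_{n1}}=0.$$
*The upper limit is a limit if $\ell_n=o(r_{n1})$.*

The constants are simplest when the bias is negligible.

**Corollary 3.2.** *In Theorem 3.1(c), suppose that $h^2=o(r_{n1})$ and*

$$\frac{\log(1/h)}{h\gamma_{n1}\log\log n}\to\rho\in[0,\infty].\tag{3.2}$$

*Let $V(t)=\kappa\{R(t,t)+\sigma^2\}/f(t)$.*

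(a) *If $\rho=\infty$, as for sparse data, then $\{nh\gamma_{n1}/(2\log(1/h))\}^{1/2}\|\hat\mu-\mu\|\to\max_tV(t)^{1/2}$ a.s.*

(b) *If $\rho<\infty$, then $\limsup\ell_n^{-1}\|\hat\mu-\mu\|=\max_t[R(t,t)^{1/2}+\{\rho V(t)\}^{1/2}]$ a.s.*

#### Discussion

1. If neither $R$ nor $\mu''$ vanishes identically, then $\Lambda_\mu\asymp r_{n1}$. Indeed, $\log(1/h)\asymp\log n$ when $h\le n^{-1/7}$, and $h^2$ dominates otherwise. Thus $\limsup\|\hat\mu-\mu\|/\Lambda_\mu=1$, and the order in (a) cannot be improved. Sample paths need not be continuous; Brownian motion and the Poisson process are both covered.

2. In the same situation, (b) shows that an error of order $\ell_n$ forces $r_{n1}=O(\ell_n)$. This requires
$$\gamma_{n1}\gtrsim m_n^*:=n^{1/4}\log n/(\log\log n)^{5/4}.$$
Conversely, if $\underline m_n\gtrsim m_n^*$ and $\lambda>5/2$, then $h=\ell_n^{1/2}$ is admissible and gives the order $\ell_n$. For equal counts, $m_n^*$ is therefore the threshold for the complete-curve rate.

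3. The bandwidth conditions of Li and Hsing amount to
$$n^{1/\lambda}/(nh^d)=o\{(n^{-1/2}+\tau_{nd})(\log n)^{1/\lambda-1/2}\}.$$
Condition (3.1) gains the factor $\underline m_n^{d-1/\lambda}$ and loses at most $(\log n)^6$. It is weaker once $\underline m_n\ge(\log n)^{12}$, and can be stronger by a logarithmic factor for bounded counts. We add Hölder continuity of $R$ to their assumptions for the mean, and drop differentiability of $f$. Part (a), here and in Theorem 3.3, uses only boundedness of the second derivatives.

### 3.2. Exact rates in covariance estimation

With $U_1,U_2$ independent copies of $U$, define

$$v_0(s,t)=\operatorname{var}\{X^c(s)X^c(t)\},\qquad v_1(s,t)=\operatorname{var}[\{X(s)+U_1\}X^c(t)],$$

$$v_2(s,t)=\operatorname{var}[\{X(s)+U_1\}\{X(t)+U_2\}].$$

The sampling error at $(s,t)$ has a row, a column and a cell component. Their asymptotic standard deviations $a_1,a_2,a_3$ are given by

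$$a_1^2=\frac{q(s)v_1(s,t)}{n\gamma_{n1}},\qquad a_2^2=\frac{q(t)v_1(t,s)}{n\gamma_{n1}},\qquad a_3^2=\frac{q(s)q(t)v_2(s,t)}{n\gamma_{n2}}.$$

If $\iota(s)=\iota(t)=1$, let

$$\Phi(s,t)=\begin{cases}\{2(a_1^2+a_2^2+a_3^2)\}^{1/2},&|a_1^2-a_2^2|\le a_3^2,\\[2pt] \max(a_1,a_2)+\{\min(a_1,a_2)^2+a_3^2\}^{1/2},&|a_1^2-a_2^2|>a_3^2.\end{cases}\tag{3.3}$$

Otherwise, let $\Phi(s,t)=\iota(s)(a_1^2+a_3^2)^{1/2}+\iota(t)(a_2^2+a_3^2)^{1/2}$. Put

$$L_R=\{2\log(1/h)\}^{1/2}\Phi,\qquad \Lambda_R=\sup_{s,t}\{|b_R|+\ell_nv_0^{1/2}+L_R\}(s,t).$$

**Theorem 3.3.** *Under (C1)–(C4) and (C6), the following hold almost surely.*

(a) *Uniformly in $h\in\mathcal H_{n2}$, both $\|\hat C-C\|$ and $\|\hat R-R\|$ are $O(r_{n2})$.*

(b) *Under (C7), uniformly in $h\in\mathcal H_{n2}$,*
$$\|\hat R-R\|=\sup_{s,t}\{|\tilde R(s,t)-R(s,t)|+L_R(s,t)\}+o(r_{n2}).$$

(c) *Under (C7), for a given nonrandom sequence $h\in\mathcal H_{n2}$,*
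$$\limsup_{n\to\infty}\frac{\|\hat R-R\|-\Lambda_R}{r_{n2}}=0.$$
*The upper limit is a limit if $\ell_n=o(r_{n2})$.*

**Corollary 3.4.** *In Theorem 3.3(c), suppose that $h^2=o(r_{n2})$. Let*

$$\Gamma(s,t)=\Big\{\frac{v_2(s,t)}{f(s)f(t)}\Big\}^{1/2},\qquad \Sigma(s,t)=\Big\{\frac{\kappa v_1(s,t)}{f(s)}\Big\}^{1/2}+\Big\{\frac{\kappa v_1(t,s)}{f(t)}\Big\}^{1/2}.$$

(a) *If $h\max_im_i\to0$, then almost surely*
$$\Big\{\frac{nh^2\gamma_{n2}}{2\log(1/h)}\Big\}^{1/2}\|\hat R-R\|\to\max\Big\{\sqrt2\,\kappa\max_{[0,1]^2}\Gamma,\ \sqrt{\kappa\kappa^*}\max_{\partial[0,1]^2}\Gamma\Big\}.$$

(b) *If $h\underline m_n\to\infty$ and (3.2) holds with $\rho=\infty$, then $\{nh\gamma_{n1}/(2\log(1/h))\}^{1/2}\|\hat R-R\|\to\max\Sigma$ a.s.*

(c) *If $h\underline m_n\to\infty$ and (3.2) holds with $\rho<\infty$, then $\limsup\ell_n^{-1}\|\hat R-R\|=\max(v_0^{1/2}+\rho^{1/2}\Sigma)$ a.s.*

#### Discussion

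1. The first line of (3.3) is the value that $h^{-2}$ independent errors would give. In the second line, a dominant row or column effect has only $h^{-1}$ chances to be large, and the maximum is smaller. Formula (3.3) is the ground state of a nonhierarchical random energy model of Bolthausen and Kistler (2006).

   For an example, let $f$ be smooth with $\varrho=\max f/\min f>1$, let $\sigma>0$, and take $X=\pm f^{1/2}$ with a symmetric random sign. Then $v_1(s,t)=\sigma^2f(t)$, and the limit in Corollary 3.4(b) is $\sigma\kappa^{1/2}(\varrho^{1/2}+\varrho^{-1/2})$. The pointwise variance would suggest the strictly larger value $\sigma\{2\kappa(\varrho+\varrho^{-1})\}^{1/2}$.

2. The inflated boundary variance does not affect the limit for the mean, but it can determine the limit for the covariance. For the uniform kernel, $\kappa=1/2$ and $\kappa^*=4$. If $\Gamma$ is maximal on the boundary, the edge term in Corollary 3.4(a) is twice the interior term.

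3. If $\underline m_n\gtrsim m_n^*$, $\lambda>5/2$ and $h=\ell_n^{1/2}$, then $\|\hat R-R\|=O(\ell_n)$ a.s. The bandwidth condition of Li and Hsing excludes this case for every $\lambda$. That obstacle was pointed out by Zhou, Wei and Yao (2025), who obtained the order $(\log n/n)^{1/2}$ in expectation.

### 3.3. Exact rates in FPCA

We identify kernels with integral operators and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,1]$. Let $\omega>0$ be a simple eigenvalue of $R$ with unit eigenfunction $\psi$. Let $(\hat\omega,\hat\psi)$ be the corresponding pair for $\hat R$, with $\langle\hat\psi,\psi\rangle\ge0$.

The reduced resolvent $\mathcal L$ vanishes on $\psi$ and equals $(\omega-R)^{-1}$ on its orthogonal complement. Its pointwise values are fixed by

$$\omega\mathcal Lg=g-\langle g,\psi\rangle\psi+R\mathcal Lg.\tag{3.4}$$

Define

$$V_0(s)=\operatorname{var}\{\langle X^c,\psi\rangle(\mathcal LX^c)(s)\},\qquad V_1(s)=\operatorname{var}[\{X(s)+U\}\langle X^c,\psi\rangle],$$

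$$V_2(s)=\int v_2(s,t)\frac{\psi^2(t)}{f(t)}\,dt-\operatorname{var}[\{X(s)+U\}\langle X,\psi\rangle],$$

$$L_\psi(s)=\frac{\iota(s)}\omega\Big[2\log(1/h)\,\frac{q(s)}n\Big\{\frac{V_1(s)}{\gamma_{n1}}+\frac{V_2(s)}{\gamma_{n2}}\Big\}\Big]^{1/2}.$$

**Theorem 3.5.** *Assume (C1)–(C4), (C6) and (C7). Let $h\in\mathcal H_{n1}\cap\mathcal H_{n2}$ be nonrandom, with $r_{n2}^2=o(r_{n1})$. Then almost surely*

$$\limsup_{n\to\infty}\frac1{r_{n1}}\Big[\|\hat\psi-\psi\|-\sup_s\{|\mathcal Lb_R\psi|+\ell_nV_0^{1/2}+L_\psi\}(s)\Big]=0.$$

*The upper limit is a limit if $\ell_n=o(r_{n1})$.*

#### Discussion

The theorem gives the constant in the one-dimensional rate of Li and Hsing (2010, Theorem 3.6(c)), and improves that rate to $\ell_n$ for dense data. For bounded counts, the bandwidth $h\asymp(\log n/n)^{1/5}$ is allowed when $\lambda>10/3$. The eigenfunction is fixed; we do not treat a diverging index.

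The corollaries follow by inserting (2.1) into $\Lambda_\mu$ and $\Lambda_R$, since $h^2=o(r_{nd})$ implies $\log(1/h)\asymp\log n$.

## 4. Proofs

Below, $c$ is a generic constant that does not depend on $n$, $h$ or $\delta$. We write $|x|$ for the maximum norm of a vector and $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$. Order symbols are uniform in the location and the admissible bandwidth, and hold almost surely when the quantity is random. The notation $y=o_\delta(a)$ means $\lim_{\delta\to0}\limsup_n\sup|y|/a=0$, where $1/\delta$ runs through the integers.

Let $Z_l=(T_l,U_l)$, $l=1,2$, be independent copies of $Z_{ij}=(T_{ij},U_{ij})$, independent of $X$. Put

$$Y_l=X(T_l)+U_l,\qquad \varepsilon_l=Y_l-\mu(T_l),\qquad \varepsilon_{12}=Y_1Y_2-C(T_1,T_2).$$

The lemmas serve three settings, each under the conditions of its theorem.

| Setting | $d$ | Envelope $\mathcal E$ |
|---|---|---|
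| mean | 1 | $(1+\Vert X\Vert)(1+\vert U_1\vert)$ |
| covariance | 2 | $(1+\Vert X\Vert)^2(1+\vert U_1\vert)(1+\vert U_2\vert)$ |
| FPCA | 1 | as for the covariance |

We abbreviate $\tau=\tau_{nd}$ and $r=r_{nd}$, and note that $r\to0$. Indeed, if $\underline m_nh\ge1$, then $\tau^2\le3/n$. Otherwise $\tau^2\le3y$ with $y=n^{-1}(\underline m_nh)^{-d}$. Then (3.1) gives $n^{1/\lambda}y\le c(1+\sqrt y)$, so $y=O(n^{-1/\lambda})$.

### 4.1. Proof of Theorem 3.1

For a function $g(X,Z_1,Z_2)$, free of $Z_2$ in the mean setting, define

$$P_ng=\frac1n\sum_i\frac1{N_i}\sum_{j\ne k}g(X_i,Z_{ij},Z_{ik}),\qquad \tilde P_ng=\frac1n\sum_i\mathbb E(g\mid X=X_i),\qquad D_n=P_n-\tilde P_n.$$

Let $g=\mathbb E(g\mid X)+g^{(1)}(X,Z_1)+g^{(2)}(X,Z_2)+g^{(3)}$ be the Hoeffding decomposition given $X$. By orthogonality,

$$\operatorname{cov}(D_ng,D_ne)=\frac{\mathbb E[(g^{(1)}+g^{(2)})(e^{(1)}+e^{(2)})]}{n\gamma_{n1}}+\frac{\mathbb E[g^{(3)}(e^{(3)}+e^{(3)\top})]}{n\gamma_{n2}}.\tag{4.1}$$

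In the first term every function is evaluated at $(X,Z_1)$. The symbol $\top$ interchanges $Z_1$ and $Z_2$.

A *window of mass $\delta$* is a function $w\ge0$ of $k\le d$ of the variables $T_1,T_2$ that vanishes outside a cube of side $4h$ and satisfies $w\le ch^{-k}$ and $\int w\le c\delta$. For $k=0$ it is a constant at most $c\delta$. Write $g\in\mathcal G(\delta)$ if $|g|\le w\mathcal E$, where $w$ is a sum of boundedly many such windows.

A bivariate window has marginals bounded by $c/h$. Hence $g\in\mathcal G(\delta)$ implies $\|g^{(1)}\|_2^2+\|g^{(2)}\|_2^2\le c\delta/h$ and $\|g^{(3)}\|_2^2\le c\delta/h^d$. Since $\gamma_{n2}\ge\gamma_{n1}$,

$$\operatorname{var}(D_ng)\le c\delta\tau^2.\tag{4.2}$$

Call a family $g_x=g_{x,h}\in\mathcal G(1)$ *regular* if, for each $(x,h)$ and $\delta\le1/2$, a single $\bar g\in\mathcal G(\delta)$ dominates $|g_{x',h'}-g_{x,h}|$ whenever $|x'-x|,|h'-h|\le\delta h$.

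Divide each of $[0,h)$, $[h,1-h]$ and $(1-h,1]$ into $1/\delta$ equal intervals, called *pieces*. A *box* is a piece, or a product of two pieces in the bivariate case. The *net* of a boundary piece is one of its points, and that of an interior piece is a maximal $\delta h$-separated subset. Nets of products are products of nets. Corresponding boxes for bandwidths $h,h'$ are within Hausdorff distance $|h-h'|$.

**Lemma 1.** (a) *$\mathbf M_x^{-1}=O(1)$ and (2.1) holds. On a box, $hq$, $b_\mu/h^2$ and, under (C4), $b_R/h^2$ oscillate by $o_\delta(1)$.*

(b) *We have $\phi_{s,t}=\phi_s\otimes\phi_t-\phi_s^\circ\otimes\phi_t^\circ$, where $\phi_s^\circ$ is supported in $[s-h,s+h]$, $\int\phi_s^\circ dF=0$ and $\phi_s^\circ=O(1/h)$. If $\iota(s)=1$, then $\phi_s^\circ=o(1/h)$.*

(c) *Let $x\in[0,1]^k$ with $k\le d$. Multiplying $\phi_x(T)$ or an entry of $\mathbf k_x(T)$ by a fixed polynomial in $(T-x)/h$ and a fixed function bounded by $c\mathcal E$ gives a regular family. Regularity is preserved by sums and by Lipschitz factors depending on the location.*

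*Proof.* Substitute $u=x+hy$. By (C1), $\mathbf M_x/\prod_lf(x_l)$ is within $o(1)$ of the moment matrix of $\prod_lK(y_l)$ over the permitted values of $y$. These values include an orthant of $[-1,1]^k$, so the matrix is uniformly positive definite. All such moments depend continuously on $\min(1,x_l/h)$ and $\min\{1,(1-x_l)/h\}$, which vary by at most $\delta$ on a box. Together with Taylor's formula, this proves (a).

For (b), put $\phi_s^\circ=\phi_s-K_h(\cdot-s)/\int K_h(u-s)\,dF(u)$. The proposed expression for $\phi_{s,t}$ is the product kernel times an affine function, and it reproduces affine functions. These two properties characterize $\phi_{s,t}$. The bounds follow from the same substitution and the symmetry of $K$.

For (c), let $\vartheta$ be the cumulative variation of $y^jK(y)$. If $|x'-x|,|h'-h|\le\delta h$ and $|u-x|\le2h$, then $(u-x')/h'$ is within $6\delta$ of $y=(u-x)/h$. The change in $y^jK(y)$ is therefore at most $\vartheta(y+6\delta)-\vartheta(y-6\delta)$, a bounded function with integral $O(\delta)$. Taking products gives majorants of the form

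$$h^{-k}w_\delta\{(u-x)/h\},\qquad 0\le w_\delta\le c1_{[-2,2]^k},\quad \int w_\delta\le c\delta.\tag{4.3}$$

Integration shows that $\mathbf M_x$, and hence its inverse, changes by $O(\delta)$. The assertions follow. ∎

The next lemma truncates whole curves according to their local averages. It is related to the double truncation of Zhou, Wei and Yao (2025).

**Lemma 2.** *Let $B=r/(\log n)^2$. For $g\in\mathcal G(1)$ there is a sum $D_n^*g$ of $n$ centered terms, the $i$th depending only on curve $i$ and bounded by $cB$, such that $\|D_ng-D_n^*g\|_2\le cB$. Almost surely, for large $n$, $|D_ng-D_n^*g|\le cB$ simultaneously for all admissible $h$ and all such $g$.*

*Proof.* Round $h$ up and $\min(\underline m_n,n^2)$ down to powers of two, $h_0$ and $m_0$. For $\eta\in\{h_0,1\}$, put

$$M_i(\eta)=(1+\|X_i\|)\sup_{m\ge m_0}\max_I\frac1{m\eta}\sum_{j\le m}(1+|U_{ij}|)1_I(T_{ij}),$$

where $I$ ranges over the dyadic intervals of length $\eta$. In the three settings let $H_i$ equal $M_i(h_0)$, $M_i(h_0)^2$ and $M_i(h_0)M_i(1)$, respectively. Since $1+\|X_i\|\le M_i(1)\le M_i(h_0)$ and $N_i\ge m_i^2/2$, the $i$th term of $D_ng$ is bounded by $cH_i/n$.

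Let $p=\lambda$ in the mean setting and $p=2\lambda$ otherwise. We claim that

$$\mathbb EM_i(\eta)^p\le c(\log n)^p\{1+m_0(m_0\eta)^{-p}\}.\tag{4.4}$$

The maximum over $I$ is a reverse submartingale in $m$, so Doob's inequality reduces the claim to $m=m_0$. Each normalized sum has mean at most $c$. Its summands not exceeding one form a sum with bounded exponential moment. The maximum of at most $n$ such sums has $p$th moment $O\{(\log n)^p\}$.

Let $y_j$ be the summands exceeding one, with the others set to zero. Then $\sum\mathbb Ey_j\le\min(c,\sum\mathbb Ey_j^p)$. Rosenthal's inequality gives

$$\mathbb E\Big(\sum y_j\Big)^p\le c\sum\mathbb Ey_j^p\le c(m_0\eta)^{1-p}.$$

Summing over the $1/\eta$ intervals proves (4.4).

By (4.4), (3.1) and, for FPCA, the Cauchy–Schwarz inequality,

$$n\mathbb EH_1^\lambda\le c(\log n)^{2\lambda}\{n+n\underline m_n(\underline m_nh)^{-d\lambda}\}\le c(nB)^\lambda(\log n)^{-2\lambda}.\tag{4.5}$$

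For $2^{k-1}<n\le2^k$ there are $O(k^2)$ pairs $(h_0,m_0)$. For each, the event $\max_{i\le2^k}H_i^\lambda>k^42^k\mathbb EH_1^\lambda$ has probability at most $k^{-4}$. As $2\lambda>4$, the Borel–Cantelli lemma gives $\max_{i\le n}H_i\le nB$ eventually, for all admissible $h$.

Define $D_n^*g$ by multiplying the $i$th term by $1\{H_i\le nB\}$ and recentering. By (4.5), the total shift is at most $c\mathbb E(H_1;H_1>nB)\le cB$. The discarded part has variance at most $cn^{-1}\mathbb E(H_1^2;H_1>nB)\le cB^2$. ∎

Call two admissible pairs $(n,h)$ and $(n',h')$ *neighbors* if $|n'-n|\le\delta n$ and $|h'-h|\le\delta h$. Under (C7), their values of $\gamma_{n1}$, $\gamma_{n2}$ and $r$ have ratios $1+o_\delta(1)$.

Suppose that at each stage $n$ we have a nonrandom list of $n^{O(1)}$ variables $S$. Each is of the form $D_ng$ with $g\in\mathcal G(1)$ or, under (C7), a difference of two such variables at neighboring pairs. Lemma 2, Bernstein's inequality and the Borel–Cantelli lemma show that eventually every variable in the list satisfies

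$$|S|\le c\{\|S\|_2(\log n)^{1/2}+r/\log n\}.\tag{4.6}$$

**Lemma 3.** *For a regular family, $D_ng_{x,h}=O(r)$. Under (C7), $D_ng_{x,h}-D_{n'}g_{x',h'}=o_\delta(r)$, uniformly over neighbors and $|x'-x|\le\delta h$.*

*Proof.* Cover the admissible $(x,h)$ by $O(n^6)$ cells of side $n^{-2}$, and choose an admissible point in each. On a cell, the change in $g$ is dominated by some $\bar g\in\mathcal G(1/n)$. The change in $D_ng$ is thus at most $D_n\bar g+2\tilde P_n\bar g$. The first term is $o(r)$ by (4.2) and (4.6), and the second is $O(1/n)$ by the strong law. It remains to consider the chosen points, where (4.2) and (4.6) give the first assertion.

By exchangeability, the covariance of two nested $U$-statistics equals the variance of the one based on more observations. Consequently $\operatorname{var}(nD_ng-n'D_{n'}g)$ equals

$$\|g^{(1)}+g^{(2)}\|_2^2\sum_i\Big|\frac1{m_{in}}-\frac1{m_{in'}}\Big|+\frac12\|g^{(3)}+g^{(3)\top}\|_2^2\sum_i\Big|\frac1{N_{in}}-\frac1{N_{in'}}\Big|.$$

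This is $o_\delta(n^2\tau^2)$ by (C7). With regularity and (4.2), the difference in the second assertion has variance $o_\delta(\tau^2)$. Apply (4.6). ∎

The following comparison uses the smooth-maximum method of Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013).

**Lemma 4.** *Let $S=\sum_i\xi_i$ be a sum of independent centered vectors in $\mathbb R^J$, with $|\xi_i|\le b$ and $\max_j\operatorname{var}S_j\le v$. Let $G$ be a centered Gaussian vector whose covariances differ from those of $S$ by at most $\Delta$. For $0<\beta\le1/b$,*

$$|\mathbb E\max_jS_j-\mathbb E\max_jG_j|\le\beta^{-1}\log J+\beta\Delta+c\beta^2bv.$$

*Proof.* Put $\Psi(y)=\beta^{-1}\log\sum_je^{\beta y_j}$ and $p_j=\partial_j\Psi$. Then $0\le\Psi(y)-\max_jy_j\le\beta^{-1}\log J$ and $\sum_jp_j=1$. Differentiation gives

$$\sum_{j,k}|\partial_{jk}\Psi|\le2\beta,\qquad |\nabla^3\Psi[u,u,w]|\le2\beta^2|w|\sum_jp_ju_j^2,\qquad p_j(y+w)\le e^{2\beta|w|}p_j(y).$$

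Take $G$ independent of $S$, and let $S_\theta=\sqrt\theta S+\sqrt{1-\theta}\,G$. Let $\xi_i'$ be independent copies of the $\xi_i$. By Gaussian integration by parts, $2\,d\mathbb E\Psi(S_\theta)/d\theta$ is within $2\beta\Delta$ of

$$\sum_i\mathbb E\{\theta^{-1/2}\nabla\Psi(S_\theta)[\xi_i]-\nabla^2\Psi(S_\theta)[\xi_i',\xi_i']\}.$$

Expand the $i$th term at $S_\theta-\sqrt\theta\xi_i$, which is independent of $(\xi_i,\xi_i')$. The linear term has mean zero and the quadratic terms cancel. The remainder is at most $c\beta^2b\sum_j\mathbb Ep_j(S_\theta)\,\mathbb E\xi_{ij}^2$. Sum over $i$ and integrate over $\theta$. ∎

**Lemma 5.** *Assume (C7). Let $g_x$ be regular, and let $L$ be $L_\mu$, $L_R$ or $L_\psi$ according to the setting. Suppose that on the net of each box there is a centered Gaussian vector $G$ such that*

$$\operatorname{cov}\{G(x),G(y)\}=\operatorname{cov}(D_ng_x,D_ng_y)+o_\delta(\tau^2),\qquad \mathbb E\max G=L(x_0)+o_\delta(r),$$

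*where $x_0$ is a point of the box. Then, for each box $\mathcal B$ and each sign,*

$$\sup_{x\in\mathcal B}(\pm D_ng_x)=L(x_0)+o_\delta(r).$$

*Proof.* Group the admissible $(n,h)$ by the integer parts of $\log n/\log(1+\delta)$ and $\log h/\log(1+\delta)$, and choose a representative of each group. By (2.1) and (C7), $L$ changes by $o_\delta(r)$ over corresponding boxes within a group. Lemma 3, used with $2\delta$, therefore reduces the claim to maxima over nets at the representatives.

By Lemma 2, we may consider $Z=\max(\pm D_n^*g_x)$. Truncation changes covariances by at most $cB(\tau+B)=o(r^2/\log n)$, and the variances are at most $v=cr^2/\log n$. Apply Lemma 4 with $\beta=\log n/(\eta r)$ for fixed $\eta>0$. Its bound is $c\eta r+o_\delta(r)/\eta+o(r)$. Since $\eta$ is arbitrary, $\mathbb EZ=L(x_0)+o_\delta(r)$.

Klein and Rio (2005, Theorems 1.1 and 1.2) proved the following. If $Z$ is the largest coordinate of a sum of independent centered vectors bounded by $b$, and the coordinate variances of the sum are at most $v$, then

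$$\mathbb P(|Z-\mathbb EZ|\ge y)\le2\exp\{-y^2/(2v+4b\,\mathbb EZ+3by)\}.$$

With $b=cB$ and $y=\delta r$, this is at most $2n^{-\delta^2/c}$. There are $O(k)$ representatives with $(1+\delta)^k\le n<(1+\delta)^{k+1}$, and the number of boxes depends only on $\delta$. The probabilities are summable, which completes the proof. ∎

For the complete curves we need a form of the compact law of the iterated logarithm that does not assume continuous paths.

**Lemma 6.** *Let $W$ be a centered measurable process on $[0,1]$ or $[0,1]^2$, with $\mathbb E\|W\|^\lambda<\infty$ and $\|W(u)-W(v)\|_2\le c|u-v|^\alpha$ for some $\alpha>0$. Let $\bar W_n$ be the average of the first $n$ of a sequence of independent copies. There are step functions $W_n^*$ with the following properties.*

(a) *$\int|\bar W_n-W_n^*|=O(n^{-3})$ and $\|W_n^*\|=O(\ell_n)$. Also, $W_n^*(u)-W_n^*(v)=o_\delta(\ell_n)$ for $|u-v|\le\delta$.*

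(b) *Uniformly over signed measures $\nu$ of total variation at most $c$, $|\nu(W_n^*)|\le\ell_n\{\|\nu(W)\|_2+o(1)\}$. For each nonrandom sequence of such measures,*
$$\limsup\{\nu_n(W_n^*)/\ell_n-\|\nu_n(W)\|_2\}=0\quad\text{a.s.}$$

*Proof.* Let $\pi_j$ round coordinates down to multiples of $2^{-j}$. For $2^{k-1}<n\le2^k$, set $J=\lceil5k/\alpha\rceil$ and $W_n^*=\bar W_n\circ\pi_J$. Then $\mathbb E\int|\bar W_n-W_n^*|\le cn^{-5}$, and the first claim follows from Markov's inequality and the Borel–Cantelli lemma.

Truncate the first $2^k$ copies at $\|W_i\|\le2^{k/\lambda}$. Eventually this changes none of them, since $\sum_k2^k\mathbb P(\|W\|^\lambda>2^k)<\infty$. It changes the means of partial sums by $O(2^{k/\lambda})$.

There are $O(4^l)$ increments $W(\pi_lu)-W(\pi_{l-1}u)$, each with variance $O(2^{-2l\alpha})$. Put $y=3l+2\log k$. By the maximal form of Bernstein's inequality, the truncated and centered partial sums up to time $2^k$ of all these increments are bounded by

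$$c(2^{k/2-l\alpha}\sqrt y+2^{k/\lambda}y),$$

except with probability $c4^le^{-3l}k^{-2}$. Summing over $j<l\le J$ yields

$$\limsup_n\ell_n^{-1}\|W_n^*-\bar W_n\circ\pi_j\|\le c2^{-j\alpha/2}.\tag{4.7}$$

The Hartman–Wintner law, applied to the finitely many values of $W\circ\pi_j$ and their differences, now gives (a).

For (b), fix $\epsilon>0$. By (4.7), we may replace $\nu$ by its image under some $\pi_j$, and then by a member of a fixed finite set of measures, at a normalized cost of $\epsilon$. The upper bound is then the Hartman–Wintner law.

For the lower bound, let $n_k=p^k$ with $p$ a large integer. The sums $S_k=\sum_{n_{k-1}<i\le n_k}\nu_{n_k}(W_i)$ are independent. When their variance is nonzero, the Berry–Esseen error with $\min(\lambda,3)$ moments is geometrically small in $k$. Hence, for large $k$,

$$\mathbb P\{S_k\ge(1-\epsilon)\|S_k\|_2(2\log\log n_k)^{1/2}\}\ge1/k,$$

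so these events occur infinitely often. The terms with $i\le n_{k-1}$ eventually contribute at most $cp^{-1/2}n_k\ell_{n_k}$. Let $p\to\infty$ and $\epsilon\to0$. ∎

Lemma 6 applies to $W=X^c$; call the resulting functions $W_{n1}^*$. Under (C6), interpolation between $L^2$ and $L^{2\lambda}$ shows that $t\mapsto X(t)$ is Hölder continuous in $L^4$. The lemma then applies to $X^c\otimes X^c-R$ and gives $W_{n2}^*$.

Since $h\ge1/n$, part (a) allows us to replace $\bar W_n(u)$ by $W_n^*(x)$ in any kernel integral at $x$, with error $o(\ell_n)$. Using $X\otimes X-C=(X^c\otimes X^c-R)+\mu\otimes X^c+X^c\otimes\mu$, we obtain

$$\tilde\mu-\mu=b_\mu+W_{n1}^*+o(\ell_n),\qquad \tilde R-R=b_R+W_{n2}^*+o(\ell_n).\tag{4.8}$$

By Lemmas 1(a) and 6(a), both errors are $O(h^2+\ell_n)$ and oscillate by $o_\delta(h^2+\ell_n)$ on a box.

**Lemma 7.** *In the mean and covariance settings, let $(\theta,\varepsilon)=(\mu,\varepsilon_1)$. In the covariance setting, allow also $(\theta,\varepsilon)=(C,\varepsilon_{12})$. Then $\|\hat\theta-\theta\|=O(r)$ and*

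$$\hat\theta(x)-\tilde\theta(x)=D_n(\phi_x\varepsilon)+O(r^2)+o(h^2).$$

*Proof.* By Lemmas 1 and 3, $\hat{\mathbf M}_x=P_n(\mathbf k_xz_x')=\mathbf M_x+O(r)$. In particular it is eventually invertible, and $P_n|\mathbf k_x|=O(1)$.

Let $Q_x(u)=\theta(u)-\theta(x)-\nabla\theta(x)'(u-x)$, which is $O(h^2)$ on the support of $\mathbf k_x$. The errors $\hat\theta(x)-\theta(x)$ and $\tilde\theta(x)-\theta(x)$ are the first coordinates of

$$\hat{\mathbf M}_x^{-1}P_n\{\mathbf k_x(\varepsilon+Q_x)\}\qquad\text{and}\qquad\mathbf M_x^{-1}\tilde P_n\{\mathbf k_x(\varepsilon+Q_x)\}.$$

Lemma 3 gives $D_n(\mathbf k_x\varepsilon)=O(r)$, and Lemma 6(a) gives $\tilde P_n(\mathbf k_x\varepsilon)=O(\ell_n)$. This proves the first assertion and shows that replacing $\hat{\mathbf M}_x$ by $\mathbf M_x$ costs $O(r^2)$.

Finally, $Q_x/h^2$ is within $o(1)$ of a quadratic form in $(u-x)/h$ with bounded coefficients. Lemma 3 therefore gives $D_n(\phi_xQ_x)=O(h^2r)+o(h^2)$. ∎

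*Proof of Theorem 3.1.* Part (a) is contained in Lemma 7. For (b), take the regular family $g_t=\phi_t(T_1)\varepsilon_1$. On a box containing $t_0$,

$$g_t^{(1)}=\phi_t(T_1)\{X^c(t_0)+U_1\}+o_\delta(h^{-1/2})\quad\text{in }L^2(\mathbb P).$$

Thus, by (4.1),

$$\operatorname{cov}(D_ng_s,D_ng_t)=\frac{R(t_0,t_0)+\sigma^2}{n\gamma_{n1}}\int\phi_s\phi_t\,dF+o_\delta(\tau^2).\tag{4.9}$$

Let $G$ be centered Gaussian with the leading covariance. On a boundary piece the net has one point, so $\mathbb E\max G=0=L_\mu$. On an interior piece the net has $O(1/h)$ points. At least $\delta/(ch)$ of them are more than $2h$ apart, and their coordinates are independent.

The expected maximum of $J$ centered normal variables with variances at most $v$ is at most $(2v\log J)^{1/2}$. This is asymptotically attained when they are independent with variance $v$. Hence $\mathbb E\max G=L_\mu(t_0)+o_\delta(r)$, and Lemma 5 applies.

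Since $\tilde\mu-\mu$ oscillates by $o_\delta(r)$ on a box $\mathcal B$, Lemmas 5 and 7 give

$$\sup_{\mathcal B}|\hat\mu-\mu|=|\tilde\mu(t_0)-\mu(t_0)|+L_\mu(t_0)+o_\delta(r)=\sup_{\mathcal B}(|\tilde\mu-\mu|+L_\mu)+o_\delta(r).$$

Maximize over boxes and let $\delta\to0$ to obtain (b).

For (c), (4.8) and Lemma 6(b) give $\|\hat\mu-\mu\|\le\Lambda_\mu+o(r)$. Choose nonrandom points $t_n$ that attain $\Lambda_\mu$ up to $o(r)$. Apply Lemma 6(b) to the point mass at $t_n$, with the sign of $b_\mu(t_n)$, taking either sign if this is zero. This gives the reverse inequality along a subsequence. If $\ell_n=o(r)$, the term $W_{n1}^*$ is negligible and (b) gives a limit. ∎

### 4.2. Proof of Theorem 3.3

Define the regular family

$$g_{s,t}=\phi_{s,t}(T_1,T_2)\varepsilon_{12}-\mu(t)\phi_s(T_1)\varepsilon_1-\mu(s)\phi_t(T_2)\varepsilon_2.$$

**Lemma 8.** *This family satisfies the hypothesis of Lemma 5 with $L=L_R$.*

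*Proof.* A corner box has a one-point net and $L_R=0$, so there is nothing to prove there. Fix another box and a point $(s_0,t_0)$ in it. Below, $a_1,a_2,a_3$ and $\Phi$ are evaluated at that point, and $A=\{2\log(1/h)\}^{1/2}$.

*The Gaussian vector.* Put

$$e_s=\phi_s(T_1)[\{X(s_0)+U_1\}X^c(t_0)-R(s_0,t_0)],$$

$$e_t'=\phi_t(T_1)[\{X(t_0)+U_1\}X^c(s_0)-R(s_0,t_0)],$$

$$e_{s,t}=\phi_s(T_1)\phi_t(T_2)[\{X(s_0)+U_1\}\{X(t_0)+U_2\}-C(s_0,t_0)].$$

Up to a term bounded in $L^2(\mathbb P)$, the component $g_{s,t}^{(1)}$ equals

$$\int\phi_{s,t}(T_1,v)\{Y_1X(v)-C(T_1,v)\}\,dF(v)-\mu(t)\phi_s(T_1)\varepsilon_1.$$

Lemma 1(b) gives $\int\phi_{s,t}(u,v)\,dF(v)=\phi_s(u)$. The $L^4$ continuity of $X$ and Minkowski's inequality then yield $g_{s,t}^{(1)}=e_s+o_\delta(h^{-1/2})$ in $L^2(\mathbb P)$. Symmetrically, $g_{s,t}^{(2)}=e_t'+o_\delta(h^{-1/2})$. These components have norm $O(h^{-1/2})$, and one of $s,t$ is interior. Lemma 1(b) therefore also gives $g_{s,t}^{(3)}=e_{s,t}+o_\delta(h^{-1})$.

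By (4.1), we may take

$$G(s,t)=G_1(s)+G_2(t)+G_3(s,t).$$

Here the covariance of $(G_1,G_2)$ is the Gram matrix of the functions $e_s,e_t'$ divided by $n\gamma_{n1}$. The vector $G_3$ is independent of them, and its covariance is the Gram matrix of the functions $e_{s,t}+e_{s,t}^\top$ divided by $2n\gamma_{n2}$.

Up to $o_\delta(\tau^2)$, the variances of $G_1$ and $G_2$ are $a_1^2$ and $a_2^2$. That of $G_3$ is at most $2a_3^2$, and equals $a_3^2$ if $|s-t|>2h$. In the latter case the three terms are independent. Errors $o_\delta(r)$ in expected maxima are omitted from now on.

*Upper bound away from the diagonal.* Consider the net points with $|s-t|>2h$. If $\iota(s_0)=0$, then $G_1$ is a single centered variable and there are $O(1/h)$ points. The expected maximum is at most $A(a_2^2+a_3^2)^{1/2}=A\Phi$. The case $\iota(t_0)=0$ is symmetric.

An interior box has $O(h^{-2})$ points, which gives the bound $A\{2(a_1^2+a_2^2+a_3^2)\}^{1/2}$. If $a_1>\bar a:=(a_2^2+a_3^2)^{1/2}$, put $\theta=\bar a/a_1$ and write

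$$G=(1-\theta)G_1+(\theta G_1+G_2+G_3).$$

The first part has $O(1/h)$ coordinates, and the second has variance $2\bar a^2$. Maximizing separately gives $A(a_1-\bar a)+2A\bar a=A\Phi$. The case of dominant $a_2$ is symmetric.

*Upper bound near the diagonal.* In an edge box, the number of net points with $|s-t|\le2h$ is bounded for fixed $\delta$, so their expected maximum is $o(r)$. An interior box has $O\{1/(\delta h)\}$ such points. If it has any, then $|s_0-t_0|\le2\delta+2h$ and $a_1-a_2=o_\delta(\tau)$. Their expected maximum is at most $A\{(a_1+a_2)^2+2a_3^2\}^{1/2}$, which equals $A\Phi$ when $a_1=a_2$. Continuity and homogeneity of (3.3) absorb the difference.

By the Gaussian Poincaré inequality, the maxima near and away from the diagonal each have variance $O(\tau^2)$. Combining them costs $O(\tau)=o(r)$. Thus $\mathbb E\max G\le A\Phi$.

*Lower bound.* Choose disjoint subsets $I,J$ of the two univariate nets so that all points of $I\cup J$ are more than $2h$ apart. Take one point from a boundary piece and at least $\delta/(ch)$ from an interior piece. On $I\times J$, all the variables $G_1(s),G_2(t),G_3(s,t)$ are independent. We may therefore replace $G$ by

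$$a_1\zeta_s+a_2\zeta_t'+a_3\zeta_{st}'',$$

with independent standard normal variables. For an edge box its expected maximum is $A\Phi$.

For an interior box, fix $y_1,y_2\in[0,1)$ and $y_3\ge0$ with $y_1^2+y_2^2+y_3^2<2$. By the normal tail estimate and Chebyshev's inequality, with probability tending to one there are $h^{-(1-y_1^2)+o(1)}$ rows with $\zeta_s\ge Ay_1$ and $h^{-(1-y_2^2)+o(1)}$ columns with $\zeta_t'\ge Ay_2$.

Each cell in these rows and columns independently satisfies $\zeta_{st}''\ge Ay_3$ with probability $h^{y_3^2+o(1)}$. Some cell does so with probability tending to one. Since the negative part of the maximum has mean $O(\tau)$, we obtain $\mathbb E\max G\ge A\sum_la_ly_l$.

In the first case of (3.3), let $y$ approach $\sqrt2(a_1,a_2,a_3)/(a_1^2+a_2^2+a_3^2)^{1/2}$. If $a_1>\bar a$, let it approach $(1,a_2/\bar a,a_3/\bar a)$, with $0/0=0$, and proceed symmetrically for dominant $a_2$. In each case $\sum_la_ly_l$ approaches $\Phi$. A fixed finite set of vectors $y$ achieves any prescribed accuracy, so the bound is uniform. ∎

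*Proof of Theorem 3.3.* Part (a) follows from Lemma 7. Applying that lemma to $\hat C$ and to both factors of $\hat\mu\otimes\hat\mu$ gives

$$\hat R(s,t)-\tilde R(s,t)=D_ng_{s,t}+O(r_{n2}^2)+o(h^2).\tag{4.10}$$

By Lemmas 5 and 8 and the oscillation bound following (4.8), on each box

$$\sup_{\mathcal B}|\hat R-R|=\sup_{\mathcal B}(|\tilde R-R|+L_R)+o_\delta(r).$$

This proves (b). Part (c) follows from (4.8) and Lemma 6(b), applied to signed point masses as in Theorem 3.1(c), since $X^c\otimes X^c-R$ has variance function $v_0$. ∎

### 4.3. Proof of Theorem 3.5

Now $r=r_{n1}$ and $\tau=\tau_{n1}$. Define $g_s=\int g_{s,t}\psi(t)\,dt$ and $\chi(s)=D_ng_s$.

**Lemma 9.** *The family $g_s/\omega$ is regular and satisfies the hypothesis of Lemma 5 with $L=L_\psi$. Moreover, $\|\mathcal L\chi-\chi/\omega\|=o(r)$.*

*Proof.* Integrating (4.3) over $t$ turns a bivariate window into a window in $T_1$, and a window in $T_2$ into a constant, preserving the order of the mass. This proves regularity.

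Boundary pieces have one-point nets and need no argument. The function $\int\phi_t(v)\psi(t)\,dt$ is bounded and equals $\psi(v)/f(v)+o(1)$ on $[2h,1-2h]$. On an interior piece containing $s_0$, Lemma 1(b) therefore gives $g_s=\phi_s(T_1)\zeta+o_\delta(h^{-1/2})$ in $L^2(\mathbb P)$, where

$$\zeta=\frac{\psi(T_2)}{f(T_2)}[\{X(s_0)+U_1\}Y_2-C(s_0,T_2)]-\langle\mu,\psi\rangle\{X^c(s_0)+U_1\}.$$

Put

$$\zeta'=\mathbb E(\zeta\mid X,U_1)=\{X(s_0)+U_1\}\langle X^c,\psi\rangle-\omega\psi(s_0).$$

Then $\|\zeta'\|_2^2=V_1(s_0)$ and $\|\zeta-\zeta'\|_2^2=V_2(s_0)$. Up to $o_\delta(h^{-1/2})$, the three Hoeffding components of $g_s$ are $\phi_s(T_1)\zeta'$, zero and $\phi_s(T_1)(\zeta-\zeta')$.

For these leading components the transposed expectation in (4.1) is $O(1)$, because its two kernels act on independent times. Hence

$$\operatorname{cov}\{\chi(s),\chi(s')\}=\frac1n\Big\{\frac{V_1(s_0)}{\gamma_{n1}}+\frac{V_2(s_0)}{\gamma_{n2}}\Big\}\int\phi_s\phi_{s'}\,dF+o_\delta(\tau^2).$$

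The Gaussian calculation following (4.9) proves the first assertion.

By (3.4), $(\mathcal Lg)(s)=g(s)/\omega+\langle l_s,g\rangle$, where $l_s=\{\mathcal LR(s,\cdot)-\psi(s)\psi\}/\omega$ is continuous in $s$ as an element of $L^2[0,1]$. For a fixed bounded function $e$, we have $|\int e(s)g_s\,ds|\le c\mathcal E$. By (4.1), $\langle e,\chi\rangle$ has variance $O(h\tau^2)$, and so is $o(r)$ by (4.6). Since $\|\chi\|=O(r)$, approximating the compact set $\{l_s\}$ by finitely many bounded functions completes the proof. ∎

*Proof of Theorem 3.5.* Let $\Delta=\hat R-R$, so that $\|\Delta\|=O(r_{n2})$. We use the standard expansions at a simple eigenvalue [Hall and Hosseini-Nasab (2006); Hsing and Eubank (2015, Section 5.1)]:

$$\hat\omega-\omega=\langle\Delta\psi,\psi\rangle+O(\|\Delta\|^2),\qquad \hat\psi-\psi=\mathcal L\Delta\psi+O(\|\Delta\|^2)\quad\text{in }L^2[0,1].$$

As in Li and Hsing (2010) and Holzmann and Wilk (2026), the eigenequation transfers these to the supremum norm. It reads

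$$\hat\omega(\hat\psi-\psi)=R(\hat\psi-\psi)+\Delta\hat\psi-(\hat\omega-\omega)\psi.$$

Substituting the expansions on the right and using (3.4) gives $\|\hat\psi-\psi-\mathcal L\Delta\psi\|=O(r_{n2}^2)=o(r)$. The operator $\mathcal L$ is bounded in the supremum norm, so (4.8), (4.10) and Lemma 9 yield

$$\hat\psi-\psi=\mathcal Lb_R\psi+\mathcal LW_{n2}^*\psi+\chi/\omega+o(r).$$

The first two terms oscillate by $o_\delta(r)$ on each piece, by Lemmas 1(a) and 6(a) and the continuity of $l_s$. Lemmas 5 and 9 now give

$$\|\hat\psi-\psi\|=\sup_s\{|\mathcal Lb_R\psi+\mathcal LW_{n2}^*\psi|+L_\psi\}(s)+o(r).$$

The map $W\mapsto(\mathcal LW\psi)(s)$ is integration against a signed measure $\nu_s$ whose total variation is bounded in $s$. For $W=X^c\otimes X^c-R$, we have $\nu_s(W)=\langle X^c,\psi\rangle(\mathcal LX^c)(s)$, with variance $V_0(s)$. The uniform bound in Lemma 6(b) shows that the upper limit in the theorem is at most zero. Applying its second assertion at nonrandom near-maximizers, with the sign of the bias, gives equality. If $\ell_n=o(r)$, the term containing $W_{n2}^*$ is negligible and the limit exists. ∎
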